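# The Worst-Case Number of Benders' Cuts for Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract:** Benders' decomposition for the capacitated facility location problem is usually accelerated by strengthening its cuts. This paper asks how many cuts a master problem with one continuous variable needs to prove optimality, in the worst case over instances with $n$ facilities and any number of customers. If every capacity exceeds the total demand, the answer is $\Theta(2^n/n^{3/2})$. The lower bound holds for arbitrary Benders' cuts. The upper bound is attained in expectation by a randomized algorithm using only the cuts of [Van Roy 1986] and [Wentges 1996]. In the same setting, Van Roy's cuts alone give $\Theta(2^n/n)$, while Wentges' cuts alone come within a factor $O(\log n)$ of the best worst case. If a fixed positive number of facilities may have smaller capacities, the answer is $\Theta(2^n/\sqrt n)$, again attained by these two types of cuts. For unrestricted capacities only the lower bound $\Omega(2^n/\sqrt n)$ is proved.

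**Key Words:** Facility location, Benders' decomposition, Worst-case analysis, Supermodular functions, Covering codes.

## 1 Introduction

With demands $d_i>0$, capacities $s_j>0$, fixed costs $f_j$ and unit transportation costs $c_{ij}$, the capacitated facility location problem for $m$ customers and $n$ facilities reads

$$
(CFLP)\quad\begin{cases}
\min\ \sum_j f_jy_j+\sum_i\sum_j c_{ij}x_{ij}\,,\\
\sum_j x_{ij}=d_i\quad\forall i\,, &(D)\\
x_{ij}\le d_iy_j\quad\forall i,j\,, &(B)\\
\sum_i x_{ij}\le s_jy_j\quad\forall j\,, &(C)\\
x_{ij}\ge0,\ y_j\in\{0,1\}\quad\forall i,j\,.
\end{cases}
$$

The Benders' subproblems of $(CFLP)$ have many optimal dual solutions, and the choice among them matters. [Van Roy 1986] strengthened the natural cut at the closed facilities. [Wentges 1996] also modified it at the open facilities, proved pareto-optimality in the sense of [Magnanti and Wong 1981] under an assumption on the capacities, and observed large savings in iterations. Later selection criteria are compared in [Brandenberg and Stursberg 2021]. These results describe single cuts. They leave open how much any selection can save over visiting all $2^n$ location vectors.

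Exponential lower bounds are known for related questions. [Hijazi et al. 2014] give a nonlinear problem on which outer approximation takes $2^n$ iterations. [Kolliopoulos and Moysoglou 2013] show that linear relaxations of metric $(CFLP)$ in the natural variables need exponentially many constraints to have a bounded gap. The exact order of the number of Benders' cuts does not seem to have been determined.

Call facility $j$ *ample* if $s_j>\sum_i d_i$ and *limited* otherwise. Table 1 lists the bounds proved below.

**Table 1.** Worst-case size of a smallest set of cuts proving optimality

| Admitted cuts | All facilities ample | At most $q$ limited, $q\ge1$ fixed |
|---|---|---|
| natural | $2^n-1$ | |
| Van Roy | $\Theta(2^n/n)$ | |
| Wentges | $\Omega(2^n/n^{3/2})$ and $O(2^n\log n/n^{3/2})$ | |
| Van Roy and Wentges | $\Theta(2^n/n^{3/2})$ | $\Theta(2^n/\sqrt n)$ |
| all Benders' cuts | $\Theta(2^n/n^{3/2})$ | $\Theta(2^n/\sqrt n)$ |

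In both classes, therefore, no other Benders' cuts improve the worst case of the two classical types by more than a constant factor. The lower bounds in the last three rows use $O(n^2)$ customers and polynomially bounded integer data. Those in the first two rows use $2^n-1$ customers.

The main work lies in the upper bounds. They are related to the asymmetric covering codes of [Cooper et al. 2002], which yield the order $2^n/n$. They are also related to the theorem of [Gunby et al. 2023] that an antichain with minimum Hamming distance three has $O(2^n/n^{3/2})$ members. Here a stronger covering version of that theorem is needed, together with a way to reduce an arbitrary instance to a family resembling an antichain.

Section 2 describes the cuts, and section 3 gives the lower bounds. Two combinatorial lemmas are proved in section 4. They are applied to ample capacities in section 5 and to limited capacities in section 6.

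The following notation is used. A location vector is identified with its set $S\subseteq J:=\{1,\dots,n\}$ of open facilities. $P$ is the family of sets whose capacity suffices for the total demand, $F(S)$ is the optimal total cost of $S\in P$, and $v^*:=\min_{S\in P}F(S)$. The sets $S+j$ and $S-j$, obtained by adding or deleting one element, are the *neighbours* of $S$. Furthermore, $t^+:=\max\{t,0\}$, $\pi_i(S):=\min_{j\in S}c_{ij}$ and $\pi_i(\emptyset):=\max_jc_{ij}$. In proofs of asymptotic statements, $n$ is assumed to be large.

## 2 Benders' Cuts and Certificates

Every $(\lambda,\nu,\mu)$ with $\lambda_i-\nu_{ij}-\mu_j\le c_{ij}$ and $\nu,\mu\ge0$ defines a *Benders' cut* $\ell(y)\le\rho$, where

$$\ell(y)=\sum_id_i\lambda_i+\sum_j\Big(f_j-\sum_id_i\nu_{ij}-s_j\mu_j\Big)y_j\,.$$

The coefficient of $y_j$ is the *Benders' value* of $j$. By weak duality,

$$\ell(y)\le\sum_jf_jy_j+\sum_{i,j}c_{ij}x_{ij}\tag{1}$$

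whenever $y\in[0,1]^n$ and $x\ge0$ satisfy $(D)$, $(B)$ and $(C)$. The master problem minimizes $\rho$ over $y\in P$ subject to the cuts collected so far.

**Definition 2.1:** A cut $\ell$ *covers* $T\in P$ if $\ell(T)\ge v^*$. A *certificate* is a set of cuts which together cover all of $P$.

The master problem has value $v^*$ exactly when its cuts form a certificate. Lower bounds on certificates therefore hold for every exact run of the method, whatever the initial cuts, and also if cuts are generated at fractional points. Master problems with one continuous variable per customer are not considered.

For $S\in P$, take an optimal dual solution of the transportation problem on $S$, with capacity prices $\mu_j\ge0$ and $\lambda_i=\min_{j\in S}(c_{ij}+\mu_j)$. Three cuts are derived from it (see [Wentges 1996, section 3]):

- The *natural cut* has $\nu=0$, and $\mu_j=\max_i(\lambda_i-c_{ij})^+$ for $j\notin S$.
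- *Van Roy's cut* $V_S$ instead chooses $\nu_{ij}$ and $\mu_j$ for each $j\notin S$ so as to maximize its Benders' value.
- *Wentges' cut* $W_S$ (his algorithm 3.2, for $|S|\ge2$) first raises each $\lambda_i$ to the second smallest of the numbers $c_{ij}+\mu_j$, $j\in S$. The increase is assigned to $\nu_{ij}$ for a facility attaining the smallest. The closed facilities are then treated as by Van Roy.

All three take the value $F(S)$ at $S$. An open ample facility has $\mu_j=0$ by complementary slackness, and for a closed ample facility $\mu_j=0$ maximizes the Benders' value. In $V_S$ and $W_S$, every ample facility therefore has the Benders' value

$$f_j-\sum_id_i(\lambda_i-c_{ij})^+\,,\tag{2}$$

where $\lambda$ belongs to the respective cut.

If all facilities are ample, then $F(S)=\sum_{j\in S}f_j+\sum_id_i\pi_i(S)$. This formula is also used to define $F(\emptyset)$. For distinct $j,k\notin S$ one obtains

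$$
\begin{aligned}
\Delta_j(S)&:=F(S+j)-F(S)=f_j-\sum_id_i(\pi_i(S)-c_{ij})^+\,,\\
\Delta_{jk}(S)&:=\Delta_j(S+k)-\Delta_j(S)=\sum_id_i\big(\pi_i(S)-\max\{c_{ij},c_{ik}\}\big)^+\,.
\end{aligned}
$$

Hence $\Delta_j$ is nondecreasing and $\Delta_{jk}$ is nonincreasing in $S$.

**Proposition 2.1:** *Let all facilities be ample and $T\ne\emptyset$.*

a) *$V_{T-a}(T)=F(T)$ if $a\in T$ and $|T|\ge2$, and $W_{T+b}(T)=F(T)$ if $b\notin T$.*

b) *For distinct $j,k\notin T$,*
$$W_{T+j+k}(T)=F(T+j)-\Delta_j(T+k)=F(T)-\Delta_{jk}(T)\,.$$

*Proof:* By (2), a facility $a\notin S$ has the Benders' value $\Delta_a(S)$ in $V_S$. For $b\in S$ and the vector $\lambda$ of $W_S$, one has $(\lambda_i-c_{ib})^+=(\pi_i(S-b)-c_{ib})^+$. Indeed, both sides vanish unless $b$ is the only cheapest facility of $i$ in $S$, and then $\lambda_i=\pi_i(S-b)$. Thus $b$ has the Benders' value $\Delta_b(S-b)$ in $W_S$. Both assertions now follow from $V_S(S)=W_S(S)=F(S)$. □

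## 3 Deriving Lower Bounds

The first two examples use the familiar midpoint argument (compare the hiding sets of [Kaibel and Weltge 2015]). If the midpoint of $S$ and $T$ admits a solution of cost below $v^*$, then by (1) no cut covers both sets.

**Theorem 3.1:** *Let $n\ge3$ and $p=\lceil n/2\rceil$. There is an instance with $n$ ample facilities and $\binom n2$ customers in which every certificate has at least $\binom np/(p+1)=\Omega(2^n/n^{3/2})$ cuts.*

*Proof:* For each pair $\{j,k\}\subseteq J$, take a customer of demand 1 with cost 0 at $j$ and $k$ and cost 1 elsewhere. Let $f_j=n-p$. A set of size $t$ costs $(n-p)t+\binom{n-t}2$. Passing from $t$ to $t+1$ adds $t+1-p$, so all $p$-sets are optimal.

Let $y$ be the midpoint of two $p$-sets $S,T$. Since $\sum_jy_j\ge1$, customer $\{j,k\}$ can be served at cost $(1-y_j-y_k)^+$ without violating $(B)$. For ample facilities, $(C)$ follows from $(B)$. If the pair lies in $S\setminus T$ or in $T\setminus S$, this cost is 0, whereas the mean of its costs at $S$ and $T$ is $1/2$. For all other pairs the two quantities agree. Hence no cut covers both sets if $|S\setminus T|\ge2$.

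It remains to bound a family of $p$-sets any two of which differ by one exchange. Fix two members $S,T$. Each further member contains $S\cap T$ or lies in $S\cup T$, and further members of different kinds would differ by two exchanges. The family therefore has at most $\max\{n-p+1,p+1\}=p+1$ members. □

A single limited facility suffices to separate also the sets which differ by one exchange.

**Theorem 3.2:** *Let $n\ge4$, $N=n-1$ and $p=\lceil N/2\rceil$. There is an instance with $N$ ample facilities, one limited facility, $O(n^2)$ customers and integer data bounded by $O(n^3)$ in which every certificate has at least $\binom Np=\Omega(2^n/\sqrt n)$ cuts.*

*Proof:* Put $Q=N(N+1)$, $M=4N^2$ and $\psi(z)=z(z+1)/2$. The ample facilities $j=1,\dots,N$ have fixed costs $\psi(2j)+M(N-p)$. Facility $n$ has fixed cost 0 and capacity $Q$. There are three groups of customers:

- For each $j\le N$, one of demand $2j$, with cost 0 at $j$ and $n$ and cost $Q$ elsewhere.
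- For each $t=1,\dots,Q$, one of demand 1, with cost 0 at $n$ and cost $t$ elsewhere.
- For each pair $j<k\le N$, one of demand 1, with cost 0 at $j$ and $k$ and cost $M-4jk>0$ elsewhere.

(i) Opening facility $n$ never increases the cost, and it cannot serve all customers alone. Let $T\ne\emptyset$ be the set of open ample facilities and $z(T)=\sum_{j\le N,\,j\notin T}2j\le Q$. Then $z(T)$ units of the first group and $Q$ units of the second compete for facility $n$. It is optimal to turn away the customers $t=1,\dots,z(T)$, at cost

$$\psi(z(T))=\sum_{j\notin T}\psi(2j)+\sum_{j<k,\ j,k\notin T}4jk\,,$$

where all indices are at most $N$. Adding the third group and the fixed costs gives

$$F(T+n)=\sum_{j=1}^N\psi(2j)+M\left((N-p)|T|+\binom{N-|T|}2\right).$$

As before, $T+n$ is optimal whenever $|T|=p$.

(ii) Let $y$ be the midpoint of $S+n$ and $T+n$ for distinct $p$-sets $S,T$. Send $2jy_j$ units of the $j$-th customer of the first group to facility $j$ and the rest to facility $n$. This uses $\bar z=(z(S)+z(T))/2$ units of its capacity, which is an integer. Serve the customers $t\le\bar z$ of the second group from the ample facilities and the others from $n$. These two groups cost

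$$\psi(\bar z)=\tfrac12\big(\psi(z(S))+\psi(z(T))\big)-\tfrac18\big(z(S)-z(T)\big)^2 .$$

Serve the third group from the ample facilities as in theorem 3.1. Neither part costs more than the mean of its costs at the two endpoints. If $|S\setminus T|=1$, then $z(S)\ne z(T)$ and the first two groups cost strictly less. Otherwise the third group does. Thus every cut covers at most one of the $\binom Np$ sets. □

**Theorem 3.3:** *For $n\ge2$ there is an instance with $n$ ample facilities and $2^n-1$ customers in which a certificate of natural cuts needs $2^n-1$ cuts, a certificate of Van Roy's cuts needs at least $(2^n-1)/n$, and one of Wentges' cuts suffices.*

*Proof:* Let $f_j=M:=2^n$. For each nonempty $A\subseteq J$, take a customer with cost 0 in $A$ and 1 outside $A$. Its demand is $M+1$ if $|A|=1$ and 1 otherwise. Then $F(T)=nM+2^{n-|T|}-1$ and $v^*=nM$. With $u=n-|S|$, formula (2) gives

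$$V_S(T)=nM-M|S\setminus T|+2^u-1-2^{u-1}|T\setminus S|\,.$$

So $V_S$ can cover only $S$ and the sets $S+j$, at most $n$ sets in all.

The natural cut of $S$ agrees with $V_S$ on the subsets of $S$. If $T$ contains some $j\notin S$, then $\mu_j=1$ and its value at $T$ is at most $nM+\sum_id_i-s_j<v^*$. It therefore covers only $S$.

Finally, $W_J(T)=nM+n-|T|\ge v^*$ for all $T$. □

## 4 Covering Thin Families of Sets

A family of subsets of $J$ is *negligible* if it has $O(2^n/n^3)$ members. A set $T$ is *central* if $\big||T|-n/2\big|\le n^{2/3}$. By Hoeffding's inequality, the non-central sets are negligible.

Let $\xi_j(S)=1$ for $j\in S$ and $\xi_j(S)=-1$ otherwise. The mean of $|\sum_j\xi_j|$ is at most $\sqrt n$. Every monotone $g:2^J\to[0,1]$ therefore satisfies the standard influence bound (see [O'Donnell 2014])

$$\sum_S\sum_{j\notin S}|g(S+j)-g(S)|=\Big|\sum_Sg(S)\sum_j\xi_j(S)\Big|\le2^n\sqrt n\,.\tag{3}$$

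The first lemma says that monotone tests can seldom tell open from closed facilities, if the test for a facility may not look at that facility.

**Lemma 4.1:** *Let $\delta>0$ and $1\le r\le n/4$. For each $a\in J$, let $g_a:2^J\to[0,1]$ be nonincreasing and independent of whether its argument contains $a$. For central $T$, define*

- *$\mathrm{in}(T)$ as the mean of $g_a(T-b)$ over distinct $a,b\in T$,*
- *$\mathrm{out}(T)$ as the mean of $g_a(T\cup E)$ over $a\notin T$ and $r$-sets $E\subseteq J\setminus(T+a)$.*

*Then $\mathrm{in}(T)-\mathrm{out}(T)\ge\delta$ holds for only $O(r2^n/\sqrt n)$ central sets. The constant depends only on $\delta$.*

*Proof:* Let $m_1(T)$ and $m_0(T)$ be the means of $g_a(T)$ over $a\in T$ and over $a\notin T$. For each set in question, one of $m_0-\mathrm{out}$, $\mathrm{in}-m_1$ and $m_1-m_0$ is at least $\delta/3$.

(i) Fix $a$, and let $G_t$ be the mean of $g_a$ over the $t$-subsets of $J-a$. These numbers are nonincreasing and lie in $[0,1]$. Summing the mean of $g_a(T)-g_a(T\cup E)$ over all central $T\not\ni a$ gives at most

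$$\sum_t\binom{n-1}t(G_t-G_{t+r})\le r\max_t\binom{n-1}t=O(r2^n/\sqrt n)\,.$$

Now sum over $a$ and use $n-|T|\ge n/3$. It follows that the nonnegative numbers $m_0(T)-\mathrm{out}(T)$ have sum $O(r2^n/\sqrt n)$. The same argument with $G_{t-1}-G_t$ applies to $\mathrm{in}(T)-m_1(T)$. Markov's inequality settles the first two cases.

(ii) Let $T$ be a uniformly random subset of $J$ and $X=\sum_a\xi_ag_a$. For $a\ne b$, condition on $T\setminus\{a,b\}$. Then $g_a$ depends only on $\xi_b$, and $g_b$ only on $\xi_a$. The conditional mean of $\xi_a\xi_bg_ag_b$ is thus the product of the conditional means of $\xi_bg_a$ and $\xi_ag_b$, both of which lie in $[-\frac12,0]$. Consequently

$$\mathbb E[\xi_a\xi_bg_ag_b]\le-\tfrac12\,\mathbb E[\xi_bg_a]\,.$$

Since $\mathbb E[\xi_ag_a]=0$, inequality (3) gives $\mathbb E[X^2]\le n+n^{3/2}/2$. A central set with $m_1-m_0\ge\delta/3$ has $X\ge\delta n/6-2n^{2/3}$. This event has probability $O(1/\sqrt n)$. □

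The next step assigns to almost every set $T$ one element to delete and one to add, so that the resulting exchanges lead to few different sets. It combines the syndromes of Hamming codes with an idea of [Cooper et al. 2002]: sets on which one block of coordinates fails are passed on to a further block.

**Algorithm 4.1:** Choice of an exchange

*Notation:* Let $L=\lceil4\log_2n\rceil$. Fix disjoint blocks $X_1,\dots,X_L\subseteq J$, where $|X_t|$ is the largest power of two not exceeding $n/(2t^2)$. Identify each block with a vector space over $GF(2)$. Draw $z_t\in X_t$ uniformly and independently, once for all $T$.

*Step 1:* Compute the *pointers* $\sigma_t(T)=z_t\oplus\bigoplus_{j\in T\cap X_t}j\in X_t$.

*Step 2:* If $|T|\le1$, or if the pointers lie all inside or all outside $T$, call $T$ *irregular* and stop.

*Step 3:* Otherwise $T$ is *regular*. Take the first $t$ for which exactly one of $\sigma_1(T),\sigma_t(T)$ lies in $T$. Call that pointer $a(T)$ and the other one $b(T)$. The set $T-a(T)+b(T)$ is called a *hub*.

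**Lemma 4.2:** *Let $\mathcal U$ be closed under supersets and $\mathcal D$ under subsets, both independent of the $z_t$. Suppose that $\mathcal H=\mathcal U\cap\mathcal D$ has $O(2^n/\sqrt n)$ members.*

a) *Each $Z\subseteq J$ can be given a family $\Gamma(Z)$ of its neighbours such that $\sum_Z|\Gamma(Z)|=O(2^n\sqrt n)$ and, for all $T\in\mathcal H$, $a\in T$ and $b\notin T$, the family $\Gamma(T-a+b)$ contains $T-a$ or $T+b$.*

b) *The expected numbers of hubs and of irregular sets are $O(2^n/n^2)$.*

c) *There is a family $\mathcal G$ of expected size $O(2^n/n^{3/2})$ which contains $T-a(T)$ or $T+b(T)$ for every regular $T\in\mathcal H$.*

*Proof:* a) Define

$$
\Gamma(Z)=\begin{cases}
\{Z-b:\ b\in Z\}&\text{if }Z\in\mathcal H\,,\\
\{Z-b:\ b\in Z\}\cap\mathcal D&\text{if }Z\notin\mathcal D\,,\\
\{Z+a:\ a\notin Z\}\cap\mathcal U&\text{if }Z\in\mathcal D\setminus\mathcal U\,.
\end{cases}
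$$

Applying (3) to the indicator functions of $\mathcal U$ and $\mathcal D$ bounds the total size by $n|\mathcal H|+2\cdot2^n\sqrt n$. For $Z=T-a+b$ with $T\in\mathcal H$, one has $Z-b=T-a\in\mathcal D$ and $Z+a=T+b\in\mathcal U$. This gives the assertion in each of the three cases.

b) Call a set *balanced* if it contains between one third and two thirds of every block. As $|X_t|\ge n/(4t^2)$, the unbalanced sets are negligible by Hoeffding's inequality. The pointers of a fixed set are independent and uniform in their blocks. A balanced set is therefore irregular with probability at most $2(2/3)^L\le2/n^2$.

Changing the membership of $\sigma_t(T)$ turns the $t$-th pointer into the zero vector and leaves the other blocks unchanged. Every hub $Z$ thus has an index $t\ge2$ such that $\sigma_1(Z)$ and $\sigma_t(Z)$ are zero, while $\sigma_2(Z),\dots,\sigma_{t-1}(Z)$ lie all inside or all outside $Z$. For a fixed balanced $Z$, this has probability at most

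$$\sum_{t=2}^L\frac{2(2/3)^{t-2}}{|X_1|\,|X_t|}\le\frac{32}{n^2}\sum_{t\ge2}t^2(2/3)^{t-2}=O(1/n^2)\,.\tag{4}$$

c) Let $\mathcal G$ be the union of the $\Gamma(Z)$ over all hubs. By a) it contains the required sets. By a) and (4), the balanced hubs contribute $O(2^n/n^{3/2})$ members in expectation. The unbalanced ones contribute $O(2^n/n^2)$. □

Every antichain is an admissible $\mathcal H$, by Sperner's theorem. Hence every antichain can be covered by $O(2^n/n^{3/2})$ Hamming balls of radius one. This implies the bound of [Gunby et al. 2023] for distance three.

## 5 Ample Capacities

Unless stated otherwise, all facilities in this section are ample. A cut $\ell$ *settles* $T$ if $\ell(T)\ge F(T')$, where $T'$ is $T$ or a nonempty neighbour of $T$. Such a cut covers $T$.

**Lemma 5.1:** *Every instance has a family $\mathcal H$ as in lemma 4.2 such that each central $T\notin\mathcal H$ is settled by $W_R$ for at least $n^2/200$ sets $R$. All constants are independent of the instance.*

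*Proof:* (i) Among the ordered pairs $(j,k)$ of distinct elements outside $T$,

- let $\alpha(T)$ count those with $\Delta_j(T+k)<0$,
- let $\beta(T)$ count those with $\Delta_{jk}(T)>\Delta_a(T-a)$ for all $a\in T$.

Since $\Delta_j$ is nondecreasing and $\Delta_{jk}$ is nonincreasing, both counts are nonincreasing in $T$. Put

$$\mathcal U=\{T:\alpha(T)\le n^2/64\}\,,\qquad\mathcal D=\{T:\beta(T)\ge15n^2/64\}\,.$$

(ii) Let $T$ be central, so that there are $(\frac14+o(1))n^2$ ordered pairs outside $T$. By proposition 2.1 b), a pair counted by $\alpha$ gives $W_{T+j+k}(T)>F(T+j)$. A pair not counted by $\beta$ gives $W_{T+j+k}(T)\ge F(T-a)$ for some $a\in T$. If $T\notin\mathcal U\cap\mathcal D$, at least $(\frac1{64}-o(1))n^2$ ordered pairs are of one of these kinds. They yield at least $n^2/200$ sets $R=T+j+k$.

(iii) It remains to bound $\mathcal H=\mathcal U\cap\mathcal D$. For $S\not\ni a$, let

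$$g_a(S)=g_a(S+a)=n^{-2}\,\big|\{(j,k):\ j\ne k,\ \ j,k\notin S+a,\ \ \Delta_{jk}(S)>\Delta_a(S)\}\big|\,.$$

These functions are nonincreasing. Lemma 4.1 is applied with $r=2$.

Let $T\in\mathcal H$ be central. For distinct $a,b\in T$, the inequality $\Delta_{jk}(T-a)\ge\Delta_{jk}(T)$ gives $g_a(T-b)\ge g_a(T)\ge\beta(T)/n^2$. Hence $\mathrm{in}(T)\ge15/64$.

Now draw distinct $a,b,e,j,k$ uniformly outside $T$. One has

$$\Delta_a(T+e+b)=\Delta_a(T+e)+\Delta_{ab}(T+e)\,,\qquad\Delta_{jk}(T+e+b)\le\Delta_{jk}(T+e)\,.$$

So $\Delta_{jk}(T+e+b)>\Delta_a(T+e+b)$ requires

$$\Delta_a(T+e)<0\qquad\text{or}\qquad\Delta_{jk}(T+e)>\Delta_{ab}(T+e)\,.$$

The first event has probability at most $\frac1{16}+o(1)$, because $T\in\mathcal U$. The second has probability at most $\frac12$, by symmetry of the two pairs. Thus $\mathrm{out}(T)\le\frac14\cdot\frac9{16}+o(1)=\frac9{64}+o(1)$. Lemma 4.1 with $\delta=1/16$ gives $|\mathcal H|=O(2^n/\sqrt n)$. □

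The following procedure takes its two main cuts from neighbours of the current set $T$. By proposition 2.1 a), they are nevertheless optimal dual solutions of the subproblem of $T$.

**Algorithm 5.1:** Benders' decomposition with cuts from neighbouring sets

*Step 1:* Initialisation: Draw the $z_t$ of algorithm 4.1. (If $n$ is too small for the blocks to exist, all sets count as irregular.) Choose any $T\ne\emptyset$ and set the upper bound $v_P:=\infty$.

*Step 2:* Generating the cuts:

(i) Evaluate $F$ at $T$ and its nonempty neighbours. Update $v_P$ and the best solution.

(ii) If $T$ is regular, add $V_{T-a(T)}$ and $W_{T+b(T)}$. Otherwise add $V_T$.

(iii) Draw $R\subseteq J$ uniformly and independently. If $|R|\ge2$, add $W_R$.

*Step 3:* Solve the master problem, with optimal solution $(\rho,T)$. If $\rho\ge v_P$, stop. Otherwise return to step 2.

Step 2 takes $O(mn)$ operations, since it needs only the two smallest costs of each customer in a few sets.

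**Theorem 5.1:** *If all facilities are ample, algorithm 5.1 stops with an optimal solution after $O(2^n/n^{3/2})$ iterations in expectation, however ties in the master problem are broken. In particular, there is a certificate of $O(2^n/n^{3/2})$ cuts of Van Roy and Wentges.*

*Proof:* Correctness follows from $\rho\le v^*\le v_P$. Suppose that the master problem returns a set $T$ which one of its cuts settles. Then $\rho\ge F(T')$ for a set $T'$ evaluated in the next step 2, and that iteration is the last. In all other iterations the current set is unsettled beforehand and settled afterwards, so these sets are distinct.

Take $\mathcal H$ from lemma 5.1 and $\mathcal G$ from lemma 4.2. Disregard the last iteration and the first $N_0=\lceil2^n/n^{3/2}\rceil$. The remaining iterations are of three kinds.

(i) *$T$ is irregular or not central.* The expected number of such sets is $O(2^n/n^2)$.

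(ii) *$T$ is central and not in $\mathcal H$.* Then none of the first $N_0$ random cuts settles $T$. For a fixed $T$, this has probability at most

$$\Big(1-\frac{n^2}{200\cdot2^n}\Big)^{N_0}\le e^{-\sqrt n/200}\,.$$

The expected number of such sets is $O(2^n/n^2)$.

(iii) *$T$ is regular and in $\mathcal H$.* Both cuts of step 2 (ii) settle $T$, so both are new. One of them is $V_S$ or $W_S$ with $S\in\mathcal G$. This can happen at most $2|\mathcal G|$ times, and lemma 4.2 c) completes the proof. □

**Theorem 5.2:** *If all facilities are ample, there are*

a) *a certificate of $O(2^n/n)$ cuts of Van Roy,*

b) *a certificate of $O(2^n\log n/n^{3/2})$ cuts of Wentges.*

*Proof:* a) Take $V_{T-a(T)}$ for regular $T$ and $V_T$ for the other $T\in P$. Each $T-a(T)$ is a neighbour of a hub, so lemma 4.2 b) gives the bound.

b) By part (ii) of the preceding proof, some $N_0$ cuts $W_R$ cover all but $O(2^n/n^2)$ of the sets outside $\mathcal H$. The central members of $\mathcal H$ are covered greedily.

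Let $\mathcal H'\ne\emptyset$ consist of those not yet covered. Let $u(S)$ and $w(S)$ count its members of the form $S+a$ and $S-b$, respectively, and let $\bar w=\max_Sw(S)$. The cut $W_S$ covers at least $w(S)$ of them.

With $\Gamma$ from lemma 4.2 a), put $\omega(S)=|\{Z:S\in\Gamma(Z)\}|\le n$ and $\Lambda=\sum_S\omega(S)=O(2^n\sqrt n)$. That lemma gives, for $T\in\mathcal H'$,

$$\sum_{a\in T}\omega(T-a)+\sum_{b\notin T}\omega(T+b)\ge|T|(n-|T|)\ge n^2/5\,.$$

Summing over $T$ yields $\sum_S(u(S)+w(S))\,\omega(S)\ge n^2|\mathcal H'|/5$.

Both $\sum u$ and $\sum w$ are at most $n|\mathcal H'|$. Moreover $\sum u(u-1)=\sum w(w-1)$, since both sides count the ordered pairs in $\mathcal H'$ which differ by one exchange. Thus $\sum u^2$ and $\sum w^2$ are at most $\bar wn|\mathcal H'|$. By the Cauchy–Schwarz inequality,

$$\frac{n^4|\mathcal H'|^2}{25}\le4\bar wn|\mathcal H'|\cdot n\Lambda\,,\qquad\text{hence}\qquad\bar w\ge\frac{n^2}{100\Lambda}\,|\mathcal H'|\,.$$

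After $\lceil200\Lambda\ln n/n^2\rceil$ greedy steps, at most $2^n/n^2$ members remain. Each set $T$ still uncovered, inside or outside $\mathcal H$, receives its own cut $W_{T+b}$, or $W_J$ if $T=J$. □

The argument extends to any function $F:2^J\to\mathbb R$ with nondecreasing $\Delta_j$, that is, any supermodular function. The cuts are then replaced by the well-known linear minorants (see [Nemhauser and Wolsey 1981])

$$
\begin{aligned}
V_S(T)&=F(S)+\sum_{j\in T\setminus S}\Delta_j(S)-\sum_{j\in S\setminus T}\Delta_j(J-j)\,,\\
W_S(T)&=F(S)+\sum_{j\in T\setminus S}\Delta_j(\emptyset)-\sum_{j\in S\setminus T}\Delta_j(S-j)\,.
\end{aligned}
$$

**Corollary 5.1:** *The worst-case number of these inequalities needed to certify the minimum of a supermodular function on $2^J$ is $\Theta(2^n/n^{3/2})$.*

*Proof:* Proposition 2.1 remains valid. In lemma 5.1, keep $\mathcal U$. Let $\mathcal D$ consist of the sets $T$ with at most $n^2/64$ ordered pairs of distinct $a,b\in T$ satisfying $\Delta_a(T-a-b)\ge0$. This family is closed under subsets, and each such pair gives $V_{T-a-b}(T)\ge F(T-a)$.

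Let $g_a(S)$ be the indicator of $\Delta_a(S\setminus\{a\})<0$, and let $r=1$. Central members of $\mathcal U\cap\mathcal D$ have $\mathrm{in}\ge\frac{15}{16}-o(1)$ and $\mathrm{out}\le\frac1{16}+o(1)$, so lemma 4.1 applies. The proof of theorem 5.1 now carries over if step 2 (iii) adds $V_R$ as well.

For the function of theorem 3.1, both inequalities are Benders' cuts of the form (2). They have $\lambda=1$ on the pairs disjoint from $S$ and on the pairs not contained in $S$, respectively, and $\lambda=0$ otherwise. This gives the lower bound. □

## 6 Limited Capacities

With limited facilities, the cuts need not be exact at neighbouring sets, because opening a facility changes the capacity prices. If there are few such prices, however, a few other random facilities are likely to lower all of them at least as much. This observation gives a bound matching theorem 3.2 for fixed $q$.

**Theorem 6.1:** *Every feasible instance with $q\ge1$ limited facilities has a certificate of $O(q\,2^n/\sqrt n)$ cuts of Van Roy and Wentges, derived from suitably chosen optimal transportation duals. The constant is absolute.*

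*Proof:* For $q>\sqrt n$, take all cuts $V_S$. Otherwise let $A$ be the set of the $N=n-q$ ample facilities, and fix a set $K$ of limited ones. It suffices to cover the feasible sets $K\cup T$, $T\subseteq A$, by $O(q2^N/\sqrt N)$ cuts, since there are $2^q$ choices of $K$. Complements and centrality now refer to $A$.

(i) *Monotone prices.* For $S\subseteq A$ and $\mu\in\mathbb R_+^K$, put

$$\lambda_i(S,\mu)=\min\Big\{\pi_i(S),\ \min_{k\in K}(c_{ik}+\mu_k)\Big\},\qquad\varphi_S(\mu)=\sum_id_i\lambda_i(S,\mu)-\sum_{k\in K}s_k\mu_k\,.$$

The maximizers of $\varphi_S$ form a nonempty compact set. For $S\ne\emptyset$, they are the optimal capacity prices of the transportation problem on $K\cup S$.

The following is the lattice argument of [Topkis 1978]. Let $S\subseteq S'$, and let $\wedge,\vee$ denote the componentwise minimum and maximum. Of the two numbers $\lambda_i(S,\mu)$ and $\lambda_i(S',\mu')$, the smaller equals $\lambda_i(S',\mu\wedge\mu')$ and the larger is at most $\lambda_i(S,\mu\vee\mu')$. Hence

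$$\varphi_S(\mu\vee\mu')+\varphi_{S'}(\mu\wedge\mu')\ge\varphi_S(\mu)+\varphi_{S'}(\mu')\,.$$

So if $\mu$ maximizes $\varphi_S$ and $\mu'$ maximizes $\varphi_{S'}$, then $\mu\wedge\mu'$ maximizes $\varphi_{S'}$. The case $S=S'$ shows that there is a least maximizer $\mu(S)$. The general case shows that $\mu(S)$ is nonincreasing in $S$. All cuts below are derived from these prices.

(ii) *Values of the cuts.* For $a\in A\setminus S$, let

$$B_a(S,\mu)=f_a-\sum_id_i\big(\lambda_i(S,\mu)-c_{ia}\big)^+ .$$

This is nondecreasing in $S$ and nonincreasing in $\mu$. As in proposition 2.1, formula (2) gives, for central $T$, $a\in T$ and $b\notin T$,

$$
\begin{aligned}
V_{K\cup(T-a)}(K\cup T)&=F(K\cup(T-a))+B_a(T-a,\mu(T-a))\,,\\
W_{K\cup(T+b)}(K\cup T)&=F(K\cup(T+b))-B_b(T,\mu(T+b))\,.
\end{aligned}
$$

Call a central $T$ *critical* if both of the following hold:

- $B_a(T-a,\mu(T-a))<0$ for at least $7/8$ of the $a\in T$,
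- $B_b(T,\mu(T+b))\ge0$ for at least $7/8$ of the $b\notin T$.

For every other central $T$, the set $K\cup T$ is covered by a cut of $K\cup S$ for at least $N/20$ neighbours $S$ of $T$. Select each $S\subseteq A$ with $|S|\ge2$ independently with probability $N^{-1/2}$, and take both cuts of $K\cup S$. In expectation this uses $O(2^N/\sqrt N)$ cuts and misses at most $2^Ne^{-\sqrt N/20}$ of these sets $T$.

(iii) *There are few critical sets.* For $S\not\ni a$, let $g_a(S)=g_a(S+a)$ be the indicator of $B_a(S,\mu(S))<0$. By (i) it is nonincreasing, and a critical $T$ has $\mathrm{in}(T)\ge7/8$.

Let $r=2q$. Draw $r+1$ distinct elements outside $T$, let $b$ be a uniformly chosen one, and let $E$ contain the others. For each $k\in K$, at most one drawn element $e$ is the unique minimizer of $\mu_k(T+e)$ among those drawn. With probability at least $1-q/(2q+1)>1/2$, the element $b$ has this role for no $k$. In that case

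$$\mu_k(T\cup E)\le\min_{e\in E}\mu_k(T+e)\le\mu_k(T+b)\qquad\forall k\in K\,,$$

and therefore $B_b(T\cup E,\mu(T\cup E))\ge B_b(T,\mu(T+b))$. For critical $T$, the right-hand side is negative with probability at most $1/8$. Thus $\mathrm{out}(T)\le5/8$, and lemma 4.1 bounds the number of critical sets by $O(q2^N/\sqrt N)$.

Finally, every feasible $K\cup T$ with $T$ critical, not central, or missed in (ii) receives its own cut. □

In conclusion, the cuts of Van Roy and Wentges together are worst-case optimal among all Benders' cuts, up to a constant factor, whenever the number of limited facilities is bounded. The upper bounds are asymptotic, and no practical advantage is claimed for algorithm 5.1. Two questions remain open. One is whether the logarithm in theorem 5.2 b) can be removed. The other is the exact order when all facilities may be limited, which lies between $2^n/\sqrt n$ and $2^n$.
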